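# Rejection for Sequences: Bhattacharyya Thresholds and the Price of Not Looking Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade generates a sequence with a cheap model and may, at any step, reject that model in favour of the Bayes posterior. Each decision changes all later inputs, so the optimal rejector must plan over every continuation. We determine when this planning can be avoided. The objective is a bounded $f$-divergence between the laws of the whole output and the ground truth, plus a cost per rejection. For the squared Hellinger distance, thresholding the Bhattacharyya divergence, with a cap on the number of rejections, is optimal up to an absolute constant for all models and horizons. No inequivalent bounded $f$-divergence admits such a threshold rule. We also characterize the divergences for which memory of the past can replace lookahead, and show that one number of memory suffices. Total variation is not among them: when its optimum is $\varepsilon$, the best guarantee without lookahead is $\Theta(\varepsilon\log(1/\varepsilon))$.

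## 1 Introduction

In learning to reject [3], a model may pass an input to a stronger predictor at a cost $c>0$. We study this decision when the inputs are the model's own earlier outputs. Labels $y_1,\dots,y_T$ from a finite set are generated in turn, and the input at step $t$ is the context $x_t=(y_1,\dots,y_{t-1})$. An *instance* assigns two positive probability vectors to each context: the model's prediction $\pi(x)$ and the Bayes posterior $\pi^\star(x)$. Drawing every label from $\pi^\star$ gives the ground-truth law $P$. Random prompts can be encoded as steps at which $\pi=\pi^\star$.

A *rejector* assigns a rejection probability $r(x)\in[0,1]$ to each context. The cascade draws its next label from
$$q(x)=(1-r(x))\,\pi(x)+r(x)\,\pi^\star(x),$$
and we write $Q_r$ for the law of its output. Procedures with hidden random state are included, by taking $r(x)$ to be their probability of rejecting given that $x$ is reached. For a divergence $D$, we consider
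$$J(r)=D(P,Q_r)+c\cdot\mathbb E_{Q_r}\Big[\sum_{t=1}^T r(x_t)\Big],\qquad \mathrm{OPT}=\min_r J(r). \tag{1}$$
When $D$ is total variation, the first term is the cascade's largest excess risk over all $[0,1]$-valued losses of the whole sequence.

For a single prediction, optimal rejection is given by Chow's Rule [3], which can also be derived from a marginal ideal distribution [13]. Soen [12] showed that, for the log-loss relative to $\pi^\star$, Chow's Rule thresholds the Kullback–Leibler (KL) divergence, whereas a joint ideal distribution thresholds a skewed Bhattacharyya divergence. The framework was extended to deferral in [14]. This raises the question of what a cascade gains by using the Bhattacharyya rule. For sequences, earlier work aggregates token uncertainties into one deferral decision [5], designs surrogate losses for partial deferral [11], or optimizes a one-step trade-off at a fixed context [10,16]. We know of no earlier rule that approximates the optimum of (1) with a guarantee independent of the horizon.

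In this paper, we show that the Bhattacharyya rejector is such a rule for the squared Hellinger distance (Theorem 1). We construct a rejector for a larger class of divergences (Theorem 2), and prove that its logarithmic loss for total variation is unavoidable (Theorem 3). Finally, we classify all bounded $f$-divergences by whether near-optimal rejection needs only a threshold, needs memory, or needs lookahead (Theorem 4). All proofs are in the appendix.

## 2 Chow's Rule and Local Rejection

We first fix the objectives and the information available to a rejector.

**Definition 1.** A *bounded $f$-divergence* has the form
$$D(P,Q)=\mathbb E_P\big[F(Q/P-1)\big],$$
where $F:[-1,\infty)\to[0,\infty)$ is convex, continuous and not identically zero, $F(0)=0$, and $F(u)=O(u)$ as $u\to\infty$. Adding a linear function to $F$ does not change $D$, so we normalize $F'(0+)=-F'(0-)$.

Total variation (TV) has $F(u)=|u|/2$. With the Bhattacharyya coefficient $\mathrm{BC}_\beta(P\Vert Q)=\sum P^\beta Q^{1-\beta}$, the squared Hellinger distance is
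$$H(P,Q)=1-\mathrm{BC}_{1/2}(P\Vert Q)=\tfrac12\sum\big(\sqrt P-\sqrt Q\big)^2 .$$
Two divergences are *equivalent* if each is at most a constant times the other.

**Definition 2.** A *rule* assigns a rejector to every cost $c$ and every instance.

- It is *local* if $r(x_t)$ depends only on $c$, $T$, $x_t$ and the pairs $(\pi^\star(x_s),\pi(x_s))$ for $s\le t$.
- It is a *threshold rule* if it rejects exactly when a deterministic test of $(c,T,t,\pi^\star(x_t),\pi(x_t))$ fires and fewer than $n$ rejections have been made. The *cap* $n=n(c,T)$ may be infinite.
- It is *$C$-competitive* if $J(r)\le C\cdot\mathrm{OPT}$ for every $c$ and every instance, and *competitive* if this holds for some finite $C$.

Like Chow's Rule, a local rule is stated in terms of the Bayes posterior. Its competitor additionally knows both models on every future context.

Suppose that $D=\mathrm{KL}(P\Vert Q)$ and that rejections are counted under $P$ instead of $Q_r$. The chain rule then makes KL thresholding optimal among deterministic rejectors. This optimality does not carry over to (1) with a bounded divergence.

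*Example 1.* Take two labels, $T\ge2$, $c=1/T$ and $\eta=1/T^2$. In each of the first $T-1$ steps, let $\pi^\star_1=\eta$ and $\pi_1=\eta e^{-1/\eta^2}$. In the last step, let $\pi_1^\star=1/2$ and $\pi_1=3/4$. For $D=H$ or $D=\mathrm{TV}$, rejecting only the last step gives $\mathrm{OPT}\le2/T$. However, that step has the smallest KL divergence. A KL threshold, with any cap, either accepts it and has $D\ge1/30$, or rejects every step and pays $1$. It therefore loses a factor of at least $T/60$.

## 3 Rejection through the Bhattacharyya Divergence

For $\beta\in(0,1)$, let
$$r_\beta(x)=[\![\,1-\mathrm{BC}_\beta(\pi^\star(x)\Vert\pi(x))\ge c\,]\!],$$
where $[\![\cdot]\!]$ is the indicator. For $c<1$, this is the joint ideal density ratio rejector of [12], with $\lambda=1/(1-\beta)$ and divergence threshold $-\log(1-c)$. Given a deterministic rejector $\hat r$, let $\hat r^{\rm cap}$ follow $\hat r$ until it has made $\lfloor 1/(2c)\rfloor$ rejections, and accept afterwards. Write $h(x)=H(\pi^\star(x),\pi(x))$.

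**Theorem 1.** *Let $D=H$. The rule $r_{1/2}^{\rm cap}$ is $114$-competitive, and $r_\beta^{\rm cap}$ is $(114/\min\{\beta,1-\beta\})$-competitive. Moreover, every deterministic rejector $\hat r$ satisfies*
$$J(\hat r^{\rm cap})\le114\cdot\mathrm{OPT}+19\cdot\mathbb E_P\Big[\sum_{t=1}^T|h(x_t)-c|\cdot[\![\hat r(x_t)\ne r_{1/2}(x_t)]\!]\Big]. \tag{2}$$

The constants have not been optimized. They do not depend on the horizon, the number of labels or the models. In particular, suppose some rejector achieves $H\le\varepsilon$ with $N$ rejections on average. Then the Bhattacharyya rule with $c=\varepsilon/N$ achieves $H=O(\varepsilon)$ with $O(N)$ rejections.

The last term of (2) is an ordinary cost-sensitive classification regret on ground-truth contexts. Thus the errors of a learned rejector do not compound, even though they change the contexts it meets.

*Remark 1.* The cap is needed: an uncapped rule can pay $cT$, while never rejecting costs at most $1$. It plays the role of buying in the rent-or-buy problem [8]. The comparison of $H$ with a sum of one-step distances comes from the theory of Hellinger processes [6] and from Jayram's subadditivity inequality [7]. The sequence-level Hellinger distance also underlies horizon-free bounds in imitation learning [4].

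## 4 Rejection through a Running Scale

For other divergences, the harm done by one step depends on how much error has already accumulated. For instance, $k$ independent coins of small bias $a$ produce total variation of order $a\sqrt k$, rather than $ak$. We therefore let the one-step divergence depend on a scale.

**Definition 3.** A bounded $f$-divergence is *regular* if there is a $K$ such that, for all $0<u\le1$,
$$0<F(2u)\le KF(u), \tag{R1}$$
$$F(u)/K\le F(-u)\le KF(u), \tag{R2}$$
$$\int_0^u\frac{F(v)}{v^2}\,dv\le K\,\frac{F(u)}u. \tag{R3}$$

Conditions (R1) and (R3) are the $\Delta_2$ and $\nabla_2$ conditions of Orlicz space theory at the origin. Total variation satisfies (R1) and (R2), but not (R3).

Assume (R1) and (R2). For $\sigma>0$, define
$$\psi_\sigma(u)=\begin{cases}F(\sigma)\,u^2/\sigma^2,&0\le u\le\sigma,\\ F(u),&u>\sigma,\end{cases}\qquad d_\sigma(p,q)=\sum_y p_y\,\psi_\sigma\big(|q_y/p_y-1|\big).$$
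We abbreviate $d_\sigma(x)=d_\sigma(\pi^\star(x),\pi(x))$.

**Definition 4.** The *running-scale rejector* $r^{\rm sc}$ starts from $\sigma_0=0$. If $\pi(x_t)=\pi^\star(x_t)$, it accepts and sets $\sigma_t=\sigma_{t-1}$. Otherwise it finds the unique $\sigma>0$ with
$$F(\sigma)=F(\sigma_{t-1})+\min\{c,d_\sigma(x_t)\} \tag{3}$$
and sets $\sigma_t=\min\{\sigma,1\}$. It rejects exactly when $\sigma_t<1$ and $d_{\sigma_t}(x_t)\ge c$.

This rule is deterministic and local. It does not use $T$, and it remembers only $\sigma_t$. Similar implicit scales were used by Klass [9] to approximate moments of sums of independent variables.

**Theorem 2.** *If $D$ is regular, then $r^{\rm sc}$ is competitive. More precisely, $J(r^{\rm sc})$, $\mathrm{OPT}$ and $\mathbb E_P[F(\sigma_T)]$ agree up to factors that depend only on $F$. If $D=\mathrm{TV}$, then for an absolute constant $C$,*
$$J(r^{\rm sc})\le C\cdot\mathrm{OPT}\cdot\log(e/\mathrm{OPT}).$$

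For comparison, consider thresholding the one-step total variation at $c$. On $T$ coins whose one-step distance is $c=1/T$, this pays $1$, while $\mathrm{OPT}=O(T^{-1/2})$.

*Remark 2.* Theorem 2 extends to routing. Suppose each context offers finitely many models with nonnegative costs, at least one of which is free. In (3), replace $\min\{c,d_\sigma\}$ by the minimum, over mixtures $q$ of these models, of the expected cost plus $d_\sigma(\pi^\star,q)$. Play a minimizer while $\sigma_t<1$ and a free model afterwards. The constants do not depend on the number of models.

The logarithm in Theorem 2 is necessary, even for randomized rules and arbitrarily cheap rejections.

**Theorem 3.** *Let $D=\mathrm{TV}$, let $k\ge1$ be an integer, and let $\varepsilon=4^{-k}/2$ and $0<c\le\varepsilon/(2k)$. For every local rule there is an instance with three labels on which*
$$\mathrm{OPT}\le\varepsilon\qquad\text{and}\qquad J(r)\ge\frac{k\varepsilon}{100}.$$

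The instance adapts the double-or-nothing martingale, the classical counterexample to Doob's maximal inequality in $L^1$. A rejector that looks ahead can keep its likelihood ratio on one side of $1$, where further fluctuations add no total variation. A local rejector must guess how to do so at each of $k$ scales.

## 5 A Characterization of the Bhattacharyya Divergence

We now show that Theorems 1 and 2 cover every case in which their type of rule can be competitive.

**Theorem 4.** *Let $D$ be a bounded $f$-divergence.*

1. *A competitive local rule exists if and only if $D$ is regular. In that case, $r^{\rm sc}$ is one.*
2. *A competitive threshold rule exists if and only if $D$ is equivalent to $H$. In that case, the capped Bhattacharyya rejector of any fixed skew is one.*

The bounded $f$-divergences thus fall into three classes.

| What competitive rejection needs | Examples |
|---|---|
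| A capped Bhattacharyya threshold | $1-\mathrm{BC}_\beta$, Jensen–Shannon, triangular discrimination |
| Memory, but no lookahead | $\sum\lvert P^{1/p}-Q^{1/p}\rvert^p$ for $p>1$, $p\ne2$ |
| Lookahead | Total variation, hockey-stick divergences |

The second part allows any test of the two class-probability vectors. Hence, whenever some score can be thresholded competitively for a bounded $f$-divergence, the score obtained from joint ideal distributions can be too. We do not classify unbounded divergences.

# Appendix

Expectations without a subscript are under $P$, and $\mathbb E_{t-1}$ conditions on $x_t$. A quantity indexed by $t$ is *predictable* if it is a function of $x_t$. For a law $Q$ with positive conditionals $q(x)$, put
$$\xi_t=\frac{q_{y_t}(x_t)}{\pi^\star_{y_t}(x_t)}-1,\qquad \Lambda_t=\prod_{s\le t}(1+\xi_s).$$
Then $\Lambda$ is a $P$-martingale with $\Lambda_0=1$ and $\Lambda_T=Q/P$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $F$. In Appendix D, they may also depend on the assumed competitive ratio.

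## A Proof of Theorem 1

For a deterministic $\hat r$, let
$$\ell_t=c\,\hat r(x_t)+(1-\hat r(x_t))\,h(x_t),\qquad G(\hat r)=\min\Big\{\tfrac12,\sum_t\ell_t\Big\}.$$
We prove that, for every $\hat r$ and every rejector $r$,
$$J(\hat r^{\rm cap})\le19\,\mathbb E\,G(\hat r)\qquad\text{and}\qquad\mathbb E\,G(r_{1/2})\le6\,J(r). \tag{4}$$

**The first inequality.** Let $Q$ be the law produced by $\hat r^{\rm cap}$, and $N$ its number of rejections. Put $U_t=1/(1+\Lambda_t)$ and
$$\Delta=\sum\frac{(P-Q)^2}{P+Q}=4\,\mathbb E\,U_T-2 .$$
We have $H\le\Delta/2$ and $cN\le1/2$. Also $Q\le3P+(Q-P)^2/(Q+P)$ pointwise. Hence
$$J(\hat r^{\rm cap})\le\Delta+3\,\mathbb E[cN]. \tag{5}$$

Fix a context, and write $p=\pi^\star(x_t)$, $q=q(x_t)$, $u=U_{t-1}$ and $w=1-u$. Then
$$\mathbb E_{t-1}U_t-u=uw^2\sum_y\frac{(p_y-q_y)^2}{up_y+wq_y}\le2H(p,q).$$
The inequality uses $(\sqrt{p_y}+\sqrt{q_y})^2\le(up_y+wq_y)/(uw)$, which is Cauchy–Schwarz.

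Let $\nu$ be the first $t$ with $\sum_{s\le t}\ell_s>1/2$, or $T+1$ if there is none. The event $\{t<\nu\}$ is predictable, and $\hat r^{\rm cap}$ agrees with $\hat r$ before $\nu$. Put $A=\sum_{t<\nu}(1-\hat r(x_t))h(x_t)$. Summing the drifts before $\nu$, and using $0\le U\le1$ afterwards, gives
$$\Delta\le8\,\mathbb E A+4\,P(\nu\le T).$$
If $\nu>T$, then $8A+3cN\le8G(\hat r)$. If $\nu\le T$, then $8A+4+3cN\le19/2=19G(\hat r)$. With (5), this proves the first inequality.

**The second inequality.** For $a,b\ge0$ and $\rho\in[0,1]$,
$$\big|\sqrt{\rho a+(1-\rho)b}-\sqrt a\big|\ge(1-\sqrt\rho)\,\big|\sqrt b-\sqrt a\big| .$$
For $b\ge a$, this follows from concavity of the square root. For $b<a$, squaring verifies $\sqrt{b+\rho(a-b)}\le\sqrt b+\sqrt\rho(\sqrt a-\sqrt b)$, which is the claim. Since $\rho+(1-\sqrt\rho)^2\ge1/2$, the conditionals of $Q=Q_r$ satisfy
$$\min\{c,h(x)\}\le2\big(c\,r(x)+H(\pi^\star(x),q(x))\big).$$
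Put $h_t=H(\pi^\star(x_t),q(x_t))$, $A'=\sum_th_t$ and $W=c\sum_tr(x_t)$. Then $G(r_{1/2})\le\min\{1/2,\,2(A'+W)\}$.

The normalized geometric means of $\pi^\star(x)$ and $q(x)$ are the conditionals of a probability law. Therefore
$$1=\sum\sqrt{PQ}\,\prod_t(1-h_t)^{-1}\ge\sum\sqrt{PQ}\,(1+A'),$$
so $\sum\sqrt{PQ}\,A'\le H(P,Q)$. Multiply the pointwise inequality
$$P\le2\min\{Q,\sqrt{PQ}\}+2(\sqrt P-\sqrt Q)^2$$
by $G(r_{1/2})$ and sum over sequences. This gives
$$\mathbb E\,G(r_{1/2})\le4H(P,Q)+4\,\mathbb E_QW+2H(P,Q)\le6J(r).$$

**Conclusion.** We have $\ell_t=\min\{c,h(x_t)\}+|h(x_t)-c|\,[\![\hat r(x_t)\ne r_{1/2}(x_t)]\!]$. Thus (4) implies (2).

For other skews, put $\beta'=\min\{\beta,1-\beta\}$. The function $\beta\mapsto1-\mathrm{BC}_\beta$ is concave and vanishes at $0$ and $1$. Hence $2\beta'h\le1-\mathrm{BC}_\beta\le2h$ at every context. For $\hat r=r_\beta$, this gives $\ell_t\le\min\{c,h(x_t)\}/\beta'$. So $G(r_\beta)\le G(r_{1/2})/\beta'$, and (4) completes the proof. ∎

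## B Proof of Theorem 2

Assume (R1) and (R2). Then $D(P,Q)\asymp\mathbb E\,F(|\Lambda_T-1|)$. We also have $F(u)\lesssim u$ for $u\ge0$, and $F(u)\asymp u$ for $u\ge1/2$. After enlarging $K$, (R1) therefore holds for all $u>0$. Put $g(u)=F(u)/u$ and $g(0)=0$. Convexity shows that $g$ is nondecreasing and that the one-sided derivatives satisfy $F'(u)\le Kg(u)$ for $u>0$.

Both $\sigma/F(\sigma)$ and $\sigma\psi_\sigma(u)/F(\sigma)$ are continuous and nonincreasing in $\sigma$. So the right side of (3), divided by $F(\sigma)$, is $1/\sigma$ times a positive, continuous, nonincreasing function. It decreases strictly from $\infty$ to $0$. Hence (3) has a unique solution, and this solution exceeds $\sigma_{t-1}$.

For any function $G$ of the sequence with $0\le G\le F(1)$,
$$\mathbb E_QG\lesssim\mathbb E\,G+D(P,Q),\qquad\mathbb E\,G\lesssim\mathbb E_QG+D(P,Q). \tag{6}$$
Indeed, both $\Lambda_T[\![\Lambda_T>2]\!]$ and $[\![\Lambda_T<1/2]\!]$ are $\lesssim F(\Lambda_T-1)$.

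We use the Burkholder–Davis–Gundy inequality [2; see also 1]. Let $F$ be convex and nondecreasing on $[0,\infty)$, with $F(0)=0$ and $F(2u)\le KF(u)$. Then every martingale $M$ with $M_0=0$ satisfies
$$\mathbb E\,F\big(\max_t|M_t|\big)\asymp\mathbb E\,F\Big(\big(\textstyle\sum_t(M_t-M_{t-1})^2\big)^{1/2}\Big),$$
with constants depending only on $K$.

Given $Q$, put $M_t=\Lambda_t-1$. Let $\tau$ be the first $t$ with $|M_t|>1/2$, or $T$ if there is none. Define
$$\mathcal E=\{|M_\tau|>1/2\},\qquad S=\Big(\sum_{t\le\tau}\xi_t^2\Big)^{1/2}.$$

**Lemma 1.** *Write $D=D(P,Q)$. Then $P(\mathcal E)\lesssim D\lesssim\mathbb E\,F(S)$. Under (R3), $\mathbb E\,F(S)\lesssim D$. For total variation, $\mathbb E\,F(S)\lesssim D\log(e/D)$.*

*Proof.* For $t\le\tau$, the increment of $M$ is $\Lambda_{t-1}\xi_t$, with $\Lambda_{t-1}\in[1/2,3/2]$. So $\mathbb E\,F(S)\asymp\mathbb E\,F(M^*)$, where $M^*=\max_{t\le\tau}|M_t|$.

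Jensen's inequality gives $\mathbb E\,F(|M_\tau|)\lesssim D$, and hence $P(\mathcal E)\lesssim D$. On $\mathcal E$, the conditional expectation of $F(|M_T|)$ at time $\tau$ is $\lesssim1+\Lambda_\tau\lesssim F(|M_\tau|)$. Off $\mathcal E$, we have $\tau=T$. Thus $D\lesssim\mathbb E\,F(M^*)$.

For the reverse bounds, note that $F(M^*)\le F(\min\{M^*,1/2\})+F(|M_\tau|)$. Doob's weak-type inequality gives
$$P(M^*>u)\le\frac2u\,\mathbb E\big[|M_T|\,[\![\,|M_T|>u/2\,]\!]\big].$$
Under (R3), we obtain
$$\mathbb E\,F(\min\{M^*,\tfrac12\})=\int_0^{1/2}F'(u)P(M^*>u)\,du\lesssim\mathbb E\Big[|M_T|\int_0^{\min\{2|M_T|,1/2\}}\frac{F(u)}{u^2}\,du\Big]\lesssim D.$$
For total variation, the first integral is at most $\int_0^{1/2}\min\{1,4D/u\}\,du\lesssim D\log(e/D)$. ∎

In the next two lemmas, $0=\sigma_0\le\sigma_1\le\dots\le\sigma_T\le1$ is any predictable sequence, and $e_t=F(\sigma_t)-F(\sigma_{t-1})$. Both proofs separate small and large jumps, as is customary for martingale inequalities [1].

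**Lemma 2.** *Suppose that $q(x_t)=\pi^\star(x_t)$ when $\sigma_t=0$, and that $d_{\sigma_t}(\pi^\star(x_t),q(x_t))\le e_t$ when $0<\sigma_t<1$. Then $D(P,Q)\lesssim\mathbb E\,F(\sigma_T)$.*

*Proof.* Let $Q'$ use $q$ while $\sigma_t<1$, and $\pi^\star$ once $\sigma_t=1$. Its likelihood ratio $\Lambda'_T$ equals $\Lambda_T$ when $\sigma_T<1$. At the first context with $\sigma_t=1$,
$$\mathbb E_{t-1}F(|\Lambda_T-1|)\lesssim1+\Lambda'_T\lesssim F(1)+F(|\Lambda_T'-1|).$$
So $D(P,Q)\lesssim D(P,Q')+\mathbb E\,F(\sigma_T)$. Replacing $Q$ by $Q'$, we may assume that $\mathbb E_{t-1}\psi_{\sigma_t}(|\xi_t|)\le e_t$ whenever $\sigma_t>0$. Steps with $\sigma_t=0$ have $\xi_t=0$ and are omitted below.

Put $a_t=\min\{\xi_t^2/\sigma_t,|\xi_t|\}$ and $A_t=\sum_{s\le t}a_s$. Splitting according to whether $|\xi_t|\le\sigma_t$ gives
$$S\le\sqrt{\sigma_TA_T}+A_T\le\sigma_T+2A_T .$$
By convexity, both $F(a_t)$ and $g(\sigma_t)a_t$ are at most $\psi_{\sigma_t}(|\xi_t|)$. Also $e_t\le Kg(\sigma_t)(\sigma_t-\sigma_{t-1})$. Consequently
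$$\mathbb E\sum_tF(a_t)\le\mathbb E\,F(\sigma_T),\qquad\sum_t\mathbb E_{t-1}a_t\le K\sigma_T .$$
Since $A_t\le2\max\{A_{t-1},a_t\}$,
$$F(A_t)-F(A_{t-1})\le Ka_t\,g(A_t)\le K^2\big(a_t\,g(A_{t-1})+F(a_t)\big).$$
Sum over $t$ and take expectations. As $g(A_{t-1})$ is predictable and at most $g(A_T)$,
$$\mathbb E\,F(A_T)\le K^3\,\mathbb E[\sigma_T\,g(A_T)]+K^2\,\mathbb E\,F(\sigma_T).$$
For any $\eta>0$, we have $\sigma g(A)\le\eta F(A)+\eta F(\sigma/\eta)$, as one sees by considering whether $\sigma\le\eta A$. Taking $\eta=1/(2K^3)$ yields $\mathbb E\,F(A_T)\lesssim\mathbb E\,F(\sigma_T)$. Hence $\mathbb E\,F(S)\lesssim\mathbb E\,F(\sigma_T)$, and Lemma 1 applies. ∎

**Lemma 3.** *Let $k_t\ge0$ be predictable, and suppose that $e_t\le k_t+\mathbb E_{t-1}\psi_{\sigma_t}(2|\xi_t|)$ whenever $\sigma_t>0$. Then*
$$\mathbb E\,F(\sigma_T)\lesssim\mathbb E\min\Big\{F(1),\sum_tk_t\Big\}+\mathbb E\,F(S).$$

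*Proof.* Put $\zeta_t=2|\xi_t|\,[\![t\le\tau]\!]$ and $Z_t=(\sum_{s\le t}\zeta_s^2)^{1/2}$, so that $Z_T=2S$. We split the sum $F(\sigma_T)=\sum_te_t$.

Steps after $\tau$ contribute at most $F(1)[\![\mathcal E]\!]$. Steps with $\sigma_t<12Z_{t-1}$ contribute at most $F(12Z_T)$, by telescoping up to the last of them. The remaining nonzero terms lie in the predictable set
$$I=\{t\le\tau:\ \sigma_t>0,\ Z_{t-1}\le\sigma_t/12\}.$$
Their expected sum is at most
$$\mathbb E\sum_t\min\{e_t,k_t\}+\mathbb E\sum_{t\in I}\psi_{\sigma_t}(\zeta_t).$$
The first sum is at most $\min\{F(1),\sum_tk_t\}$. We bound the second along each path.

Suppose $t\in I$ and $\zeta_t>\sigma_t/6$. Then $\zeta_t$ is at least twice every earlier $\zeta_s$, and $\psi_{\sigma_t}(\zeta_t)\le F(6\zeta_t)$. Since $F(u/2)\le F(u)/2$, these terms sum to at most $2F(6Z_T)\le F(12Z_T)$.

Suppose instead that $t\in I$ and $\zeta_t\le\sigma_t/6$. Then $Z_t\le\sigma_t/4$. Group these steps by $\sigma_t\in(v/2,v]$, where $v=2^{-j}\sigma_T$ and $j\ge0$. Within a group, $\sum\zeta_t^2\le v^2/16$ and $\psi_{\sigma_t}(\zeta_t)\le4F(v)\zeta_t^2/v^2$. A group therefore contributes at most $F(v)/4$, and all groups together at most $F(\sigma_T)/2$.

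Combining these bounds,
$$\tfrac12\,\mathbb E\,F(\sigma_T)\le\mathbb E\min\Big\{F(1),\sum_tk_t\Big\}+2\,\mathbb E\,F(24S)+F(1)P(\mathcal E).$$
Lemma 1 and (R1) finish the proof. ∎

**Proof of the theorem.** Take the scales of Definition 4, which are predictable. They satisfy $e_t\le\min\{c,d_{\sigma_t}(x_t)\}$ when $\sigma_t>0$, with equality when $0<\sigma_t<1$.

The law produced by $r^{\rm sc}$ meets the hypothesis of Lemma 2. Its rejection cost on each path is at most $F(\sigma_T)\le F(1)$. By Lemma 2 and (6),
$$J(r^{\rm sc})\lesssim\mathbb E\,F(\sigma_T).$$

Now let $r$ be an optimal rejector, and define $\xi_t$ and $S$ from $Q=Q_r$. Put $k_t=2c\,r(x_t)$. If $r(x_t)\ge1/2$, then $c\le k_t$. Otherwise, $|\pi_{y_t}(x_t)/\pi^\star_{y_t}(x_t)-1|\le2|\xi_t|$. Since $\psi_\sigma$ is nondecreasing, Lemma 3 applies with the same scales. Together with (6), it gives
$$\mathbb E\,F(\sigma_T)\lesssim\mathrm{OPT}+\mathbb E\,F(S).$$
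Both claims now follow from Lemma 1. For total variation, we use that $D(P,Q_r)\le\mathrm{OPT}\le1$ and that $u\log(e/u)$ increases on $(0,1]$.

For Remark 2, leave $\sigma_t$ unchanged when the minimum is zero. Otherwise the same monotonicity gives a unique solution of (3). The chosen mixture satisfies Lemma 2. By minimality, any competitor satisfies Lemma 3 with $k_t$ equal to its expected cost at $x_t$. The rest is unchanged. ∎

## C Proof of Theorem 3

We work with an arbitrary bounded $f$-divergence, as the construction is used again in Appendix D. We average over random instances, following Yao [15].

A *game* is a finite tree whose internal nodes carry a pair $(\pi^\star,\pi)$ and are marked *forced* or *optional*. A path is drawn using $\pi^\star$. A strategy chooses an acceptance probability $\theta\in[0,1]$ at each optional node, and must use $\theta=1$ at forced nodes. Label $y$ multiplies its likelihood ratio $\Lambda$, initially $1$, by $1+\theta(\pi_y/\pi_y^\star-1)$. Its loss at a leaf is $F(\Lambda-1)$. A *local* strategy sees only the path up to the current node, and may use independent randomness.

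A distribution on finitely many games has *gap $(\alpha,\gamma)$* if each game has a strategy of expected loss at most $\alpha$, while every local strategy has average loss at least $\gamma$.

**Lemma 4.** *Suppose a random game has gap $(\alpha,\gamma)$ and at most $k$ optional nodes per path. For every local rule and all $c,\eta>0$, some instance has $\mathrm{OPT}\le\alpha+ck$ and $J(r)\ge\gamma-\eta$. In particular, if a $C$-competitive local rule exists, then $\gamma\le C\alpha$.*

*Proof.* Replace each forced node by a waiting period. At each step of this period, both models emit a label "wait" with probability $1-\delta$. Otherwise they emit a label from their respective distributions at the node, and the game moves on. After a leaf, the two models agree. Truncate at horizon $T$.

Waiting does not change likelihood ratios, and truncation can only reduce a divergence. So following a best strategy, and accepting during waits, gives $\mathrm{OPT}\le\alpha+ck$.

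If $J(r)>\gamma$ on one of these instances, we are done. Otherwise $r$ makes at most $\gamma/c$ rejections on average on each. Let $r'$ agree with $r$ at optional nodes and accept elsewhere. The two cascades can be coupled to agree unless $r$ rejects at a step where a wait ends. A wait ends with probability $\delta$ whatever the decision, so
$$\mathrm{TV}(Q_r,Q_{r'})\le\delta\gamma/c .$$
The function $F$ is uniformly continuous, so $|F(u)-F(v)|\le\eta/4+C_\eta|u-v|$ for some $C_\eta$. For small $\delta$, uniformly in $T$, we get $D(P,Q_r)\ge D(P,Q_{r'})-\eta/2$.

Extend $r'$ by accepting after time $T$. It then defines a local strategy in the game, with the waiting times as its independent randomness. Losses in the game are bounded independently of $\delta$ and $T$. The probability that the game is unfinished at time $T$ tends to zero. So for large $T$, the average of $D(P,Q_{r'})$ is at least $\gamma-\eta/2$, and some instance has $J(r)\ge\gamma-\eta$. The last claim follows by letting $c,\eta\to0$. ∎

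**The gadget.** Fix $b>0$ and a real $m$ with $0<|m|\le b/8$. A reference strategy, which knows the game, enters the gadget $\mathcal G(b,m)$ with likelihood ratio $b+m$. The gadget depends on a fresh fair bit $\theta^*\in\{0,1\}$ and has two steps.

1. An optional node emits a sign $s=\pm1$, which is fair under $\pi^\star$, with $\pi_s/\pi^\star_s=1+sm/(b+m)$. The reference strategy plays $\theta^*$, and its ratio becomes $\ell=b+m(1+\theta^*s)$.
2. A forced node emits "go" with $\pi^\star$-probability $(1+\theta^*s)/4$, and "stop" otherwise. The ratios $\pi/\pi^\star$ of these labels are $(b+4m)/\ell$ and $b/\ell$, which average to $1$.

Labels of probability zero are deleted, and "stop" ends the game. For either value of $\theta^*$, the reference strategy stops at ratio $b$ with probability $3/4$ and leaves at ratio $b+4m$ with probability $1/4$.

**Lemma 5.** *Suppose a local strategy enters $\mathcal G(b,m)$ with ratio $R\,(b+m)$. Conditionally on its past, each of the following has probability at least $1/8$: it stops with $\Lambda\ge R\,(b+|m|/3)$; it stops with $\Lambda\le R\,(b-|m|/3)$.*

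*Proof.* Its choice $\theta$ is independent of $\theta^*$, so $|\theta-\theta^*|\ge1/2$ with probability at least $1/2$. If it stops after sign $s$, its ratio is
$$R\,b\,\Big(1+\frac{(\theta-\theta^*)\,sm}{\ell}\Big),\qquad 0<\ell\le\tfrac54b .$$
So when $|\theta-\theta^*|\ge1/2$, each of the two inequalities holds for one of the signs. Each sign has probability $1/2$ and is followed by "stop" with probability at least $1/2$. ∎

In particular, for $b=1$ and any $R$, the strategy stops with $|\Lambda-1|\ge|m|/3$ with probability at least $1/8$.

**The chain.** Fix $0<u\le1/2$ and $k\ge1$, and put $m_j=4^{j-k}u$. A forced fair coin sends $\Lambda$ to $1\pm m_0$. The minus outcome ends the game. The plus outcome starts the gadgets $\mathcal G(1,m_0),\dots,\mathcal G(1,m_{k-1})$, with each "go" leading to the next and the last ending the game. Gadget $j$ is reached with probability $4^{-j}/2$. By Lemma 5, this game has gap
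$$\alpha=\tfrac12F(-m_0)+\tfrac12\,4^{-k}F(u),\qquad\gamma=\frac1{16}\sum_{j=0}^{k-1}4^{-j}\min\{F(m_j/3),F(-m_j/3)\}. \tag{7}$$

For total variation and $u=1/2$, we have $m_0=\varepsilon$, $\alpha=\varepsilon/2$ and $\gamma=k\varepsilon/96$. Lemma 4 with a small $\eta$ gives the stated bounds. Every context uses at most three labels. Splitting a label into copies makes this exactly three without changing any likelihood ratio. ∎

## D Proof of Theorem 4

Sufficiency follows from Theorems 1 and 2, since replacing $D$ by an equivalent divergence changes $J$ by at most a constant factor. For necessity, suppose that a $C$-competitive local rule exists. By Lemma 4, every gap satisfies $\gamma\le C\alpha$. In Steps 1–3, the game consists of one forced node, one of whose outcomes is followed by a single gadget.

**Step 1: comparing the two sides of $F$.** Let $0<|m|\le1/8$. The forced node sends $\Lambda$ to $1+m$ with a small probability $\omega$, and to $1-\omega m/(1-\omega)$ otherwise. The first outcome is followed by $\mathcal G(1,m)$. Lemma 5 gives
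$$\frac\omega8F(-m/3)\le C\Big[\frac\omega4F(4m)+(1-\omega)F\Big(\frac{-\omega m}{1-\omega}\Big)\Big].$$
Divide by $\omega$ and let $\omega\to0$. By our normalization, the last term in brackets tends to $F'(0+)|m|\le F(4m)/4$. Hence, for both signs of $m$,
$$F(-m/3)\le4C\,F(4m). \tag{8}$$

**Step 2: positivity.** Suppose $F$ vanishes at a nonzero point. By convexity and (8), its zero set is an interval with $0$ in its interior. Since $F\not\equiv0$, this interval has an endpoint $z\in(-1,\infty)$ beyond which $F>0$.

Put $b=1+z$, and take a small $m$ pointing into the interval. Choose a forced node that reaches $\Lambda=b+m$ with positive probability and keeps $\Lambda-1$ in the interval. Follow that outcome by $\mathcal G(b,m)$. The reference strategy has loss $0$, while Lemma 5 gives $\gamma>0$. This contradiction shows that $F(u)>0$ for $u\ne0$.

**Step 3: conditions (R1) and (R2).** Put $\Psi(u)=F(u)+F(-u)$ and let $0<|u|\le1/5$. A forced fair coin sends $\Lambda$ to $1\pm u/2$. The outcome $1+u/2$ is followed by $\mathcal G(1+u,-u/2)$. The reference strategy keeps $|\Lambda-1|\le|u|$, so Lemma 5 gives $F(7u/6)/16\le C\,\Psi(u)$. Adding the bounds for $u$ and $-u$,
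$$\Psi(7u/6)\le32C\,\Psi(u).$$
Iterate this inequality, and then use (8) with $m=u/4$. For small $u$ of either sign,
$$\Psi(2u)\lesssim\Psi(u/12)=F(u/12)+F(-u/12)\le(1+4C)F(u).$$
This proves (R1) and (R2) near zero. Positivity and continuity extend them to $(0,1]$.

**Step 4: condition (R3).** Divide $\gamma\le C\alpha$ in (7) by $m_0$, and use (R1) and (R2). With $g(u)=F(u)/u$, this gives
$$\sum_{i=1}^kg(4^{-i}u)\lesssim g(m_0)+g(u)\le2g(u)$$
for all $k$ and all $0<u\le1/2$. Since $g$ is nondecreasing,
$$\int_0^u\frac{F(v)}{v^2}\,dv\le\log4\cdot\sum_{i\ge0}g(4^{-i}u)\lesssim g(u).$$
The bound extends to $u\le1$ with a larger constant. Thus $D$ is regular, which proves the first part.

**Step 5: threshold rules.** Suppose now that the rule is a threshold rule. It is local, so $D$ is regular.

An *$a$-coin* is a step with $\pi^\star=(\frac12,\frac12)$ and $\pi=(\frac{1+a}2,\frac{1-a}2)$. We use product instances made of coins and of steps where the models agree. On these, the rule rejects at deterministic positions. Let $D_k(a)$ be the divergence produced by accepting $k$ independent $a$-coins. Then
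$$D_k(a)\asymp F(a\sqrt k)\qquad\text{when } a\sqrt k\le1/2. \tag{9}$$
This follows from Lemma 1, because $S\le a\sqrt k$, with equality off $\mathcal E$.

We first bound the cap $n=n(c,T)$. If $n<T$, consider an instance with $n+1$ coins of bias $1/2$. The rule accepts at least one, so $J(r)\ge D_1(1/2)$ by data processing. Rejecting all the coins costs $c(n+1)$. Therefore
$$n<T\quad\Longrightarrow\quad c\,(n+1)\ge D_1(1/2)/C. \tag{10}$$

Fix a small $b\in(0,1/2]$, depending only on $F$ and $C$. For $k\ge1$, let $T=k$ and $a=b/\sqrt k$. We consider two costs.

First take $c=2C\,D_1(a)$. On an instance with a single $a$-coin, at any position, the rule cannot afford a rejection. So either its cap is zero, or its test never fires on an $a$-coin. It therefore accepts every step of the instance with $k$ such coins. Comparing with rejecting every step gives
$$D_k(a)\le Cck=2C^2k\,D_1(a).$$

Next take $c=D_1(a)/(2C)$. The rule must now reject a single $a$-coin at any position. So $n\ge1$, and the test always fires on an $a$-coin. On the instance with $k$ coins, comparing with accepting every step gives
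$$c\min\{k,n\}\le C\,D_k(a)\lesssim F(b).$$
If $n<k$, then (10) gives $cn\ge D_1(1/2)/(2C)$, which is impossible for $b$ small enough. Hence $n\ge k$ and $k\,D_1(a)\lesssim D_k(a)$.

By (9), the two bounds give $F(b/\sqrt k)\asymp F(b)/k$ for every $k$. Monotonicity and (R2) then give $F(u)\asymp u^2$ for $|u|\le b$. On the rest of its domain, $F(u)\asymp|u|$. The generator $\frac12(\sqrt{1+u}-1)^2$ of $H$ has the same two properties, so $D$ is equivalent to $H$. ∎
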